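# Convex Actors

Claude

*Autonomous unpublished manuscript*

### The Price of Convexity in Uniformly Mixing MDPs

**Abstract.** Actor-critic methods search over a $d$-parameter family of randomized policies, and so give up the convexity of Manne's linear program. In their paper on convex Q-learning, Mehta and Meyn ask for a convex family of invariant distributions that approximates the given policies. How large must such a family be?

The setting is a finite MDP in which every sequence of Markov policies mixes in $\tau$ steps. Accuracy $\varepsilon\le1/8$ is measured in $\ell_1$, and we write $L=\log(1/\varepsilon)$ and $S=\tau L(1+L/d)$. There are universal constants $C_\pm>0$ for which the following hold.

(i) Suppose the policies can be executed using a geometrically distributed number of flips of $d$ coins, whose biases are the parameters. Then mixtures of $(C_+S)^{d/2}$ model-free policies suffice, for any number of states.

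(ii) In an example of this type, every approximating family spans at least $(C_-S)^{d/2}$ dimensions. For fixed $d$, the worst case is therefore of order $(\sqrt\tau\log(1/\varepsilon))^d$. With full exploration, the same two bounds hold for the number of Galerkin constraints that tabular average-cost convex Q-learning needs to compete with the policies for every cost.

(iii) For Gibbs policies with $\ell_1$-bounded features in discounted models, the dimension bounds hold with $S/d$ in place of $S$, provided $d\le\tau L$. For larger $d$, a polynomial in $d$ of degree $O(\tau L)$ suffices.

## 1 Introduction

The subject of this paper is policy optimization for a Markov decision process (MDP) with finite state space $\mathsf X$, finite action space $\mathsf U$, and transition matrices $P_u$. For a cost function $c$, the optimal average cost is the value of Manne's linear program [10]:

$$\eta^\star=\min_{\varpi\in\mathcal P}\langle\varpi,c\rangle. \tag{1}$$

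Here $\mathcal P$ is the set of probability mass functions (pmfs) on $\mathsf X\times\mathsf U$ that are *invariant*:

$$\sum_u\varpi(x',u)=\sum_{x,u}\varpi(x,u)P_u(x,x'),\qquad x'\in\mathsf X .$$

**Background.** The program (1) has one variable for each state-action pair. An actor-critic algorithm instead minimizes $\langle\varpi^\theta,c\rangle$, where $\varpi^\theta$ is the invariant pmf of a randomized policy $\phi^\theta$, $\theta\in\mathbb R^d$. The dimension is now small, but the problem is not convex.

Mehta and Meyn [11] built convex Q-learning on the dual side of (1), and their paper raises two questions of size. First, for deterministic systems they show that their Galerkin relaxation is exact when it has $|\mathsf X||\mathsf U|$ constraints [11, Cor. 2.5]. How many are needed if the goal is only to compete with a given family of policies?

Second, their concluding section asks for a convex family in $\mathcal P$ that generates approximations of the policies $\phi^\theta$. The set $\mathcal P$ is itself such a family. How small can one be?

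**Contributions.**

(i) *Urn policies* are introduced in Section 2.2. Under uniform mixing and a coin-flip representation of $\phi^\theta$, their mixtures give the requested family. Its size is independent of $|\mathsf X|$ and, for fixed $d$, polylogarithmic in $1/\varepsilon$ (Thm. 2.2). Uniformly analytic policies are covered by subdividing the parameter set (Prop. 3.1).

(ii) In the worst case no other family is smaller, up to a universal constant in the base of the exponential. This is so even if the family is tailored to a known model (Thm. 2.3). The consequence for convex Q-learning is Corollary 2.5.

(iii) For normalized Gibbs policies in discounted models with $d\le\tau L$, a second construction saves a factor $d^{d/2}$ and has a matching lower bound (Thm. 3.2).

**Literature review.** Abbasi-Yadkori, Bartlett and Malek [1] optimize over a low-dimensional family of approximate pmfs, but take the family as given. The closest work is that of Banijamali et al. [2]. They prove that optimizing over mixtures of base policies is NP-hard. They then work with linear combinations of the base pmfs, with guarantees when these overlap substantially. Mutti, Del Col and Restelli [12] cover a policy family by finitely many of its own members. Aggregated constraints are studied in [7], and the dual of convex Q-learning in [8]. We know of no earlier determination of the dimension that is required.

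The exponent $d/2$ is familiar from statistics. Hayashi and Tan [6] show that the law of $n$ i.i.d. samples can be approximately recovered from a memory of size $n^{d/2+o(1)}$. The packing half of our lower bound is an argument of this standard type. Logarithmic dependence on accuracy is known for Gaussian mixtures [9]. The present problem differs because the horizon is infinite, the data are generated in closed loop, and the approximating pmfs must be exactly invariant. Our bounds are also uniform in $d$, $\tau$ and $\varepsilon$.

The proofs borrow four ideas: urn representations of exchangeable sequences [3], Bernoulli factories [13], the averaging argument for good lattice rules [4], and alternation arguments for totally positive kernels [14].

Section 2 states the main results, Section 3 contains extensions, and Section 4 describes the example behind the lower bounds. Conclusions are in Section 5, and the longer proofs are in the appendices.

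## 2 Convex Actors

Throughout, $d\ge1$ and $\tau\ge2$ are integers, $0<\varepsilon\le1/8$, and

$$L=\log(1/\varepsilon),\qquad S=\tau L\,(1+L/d).$$

The norm $\|\cdot\|$ is the $\ell_1$ norm. We take $C_-=2^{-14}$, and $C_+$ is a sufficiently large universal constant. For a stationary randomized policy $\phi$, the state transition matrix is denoted $P_\phi$.

> **(AP)** For any stationary randomized policies $\phi_1,\dots,\phi_\tau$, any two rows of $P_{\phi_1}\cdots P_{\phi_\tau}$ are at distance at most $1$.

Thus $\tau$ steps halve the distance between any two initial distributions, and each stationary policy has a unique invariant pmf. The condition is implied by the one-step mixing assumption of [5].

### 2.1 Convex families of invariant pmfs

A *convex actor of accuracy $\varepsilon$* is a closed convex set $\mathcal C\subset\mathcal P$ that contains a point within $\varepsilon$ of each $\varpi^\theta$. Its *size* is the dimension of its linear span. The least size is denoted $D(\varepsilon)$.

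Each $\varpi\in\mathcal P$ factors as $\varpi(x,u)=\pi(x)\phi^\varpi(u\mid x)$, and so generates a stationary policy. The definition controls both performance and policies:

**Lemma 2.1.**

(i) *A nonempty closed convex set $\mathcal C\subset\mathcal P$ has accuracy $\varepsilon$ if and only if*

$$\min_{\varpi\in\mathcal C}\langle\varpi,c\rangle\le\inf_\theta\langle\varpi^\theta,c\rangle+\varepsilon\qquad\text{whenever }\|c\|_\infty\le1 .$$

(ii) *If $\|\varpi-\varpi^\theta\|\le\varepsilon$, then $\sum_x\pi^\theta(x)\,\|\phi^\varpi(\cdot\mid x)-\phi^\theta(\cdot\mid x)\|\le2\varepsilon$.*

*Proof.* By the minimax theorem,

$$\min_{\varpi\in\mathcal C}\|\varpi-\varpi^\theta\|=\max_{\|c\|_\infty\le1}\,\min_{\varpi\in\mathcal C}\langle\varpi-\varpi^\theta,c\rangle,$$

which gives (i). For (ii), write $\pi^\theta(\phi^\varpi-\phi^\theta)=(\pi^\theta-\pi)\phi^\varpi+(\varpi-\varpi^\theta)$. ∎

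### 2.2 Urn policies

Let $\Theta=[1/4,3/4]^d$. A *$\theta$-coin* is a vector in $\{0,1\}^d$ with independent entries and mean $\theta$. The pmf of the sum of $n$ independent $\theta$-coins is denoted $b^n_\theta$.

> **(Aφ)** There are pmfs $g_\ell(\cdot\mid x;y_1,\dots,y_\ell)$ on $\mathsf U$, not depending on $\theta$, such that for independent $\theta$-coins $Y_j$,
> $$\phi^\theta(u\mid x)=\sum_{\ell\ge1}2^{-\ell}\,\mathsf E\bigl[g_\ell(u\mid x;Y_1,\dots,Y_\ell)\bigr],\qquad\theta\in\Theta .$$

The actor is then a fixed controller driven by a stream of coins. The next construction replaces that stream with a periodic signal.

> **Urn policy** with period $N$ and content $w\in\{0,\dots,N\}^d$
>
> 1. Draw $Y_1,\dots,Y_N\in\{0,1\}^d$ uniformly among all sequences with sum $w$, and extend the sequence periodically.
> 2. At time $k$, independently draw $\ell_k\ge1$ with $\mathsf P\{\ell_k=\ell\}=2^{-\ell}$. Let the word $\xi_k$ consist of the next $\ell_k$ terms of the sequence.
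> 3. Draw $U(k)$ from $g_{\ell_k}(\cdot\mid X(k);\xi_k)$.

**Theorem 2.2.** *There are an integer $N$ and a nonempty set $\mathcal W\subset\{0,\dots,N\}^d$, depending only on $(d,\tau,\varepsilon)$, with*

$$|\mathcal W|\le(C_+S)^{d/2},$$

*such that the following holds under (AP) and (Aφ). Under the urn policy with content $w$, the law of $(X(k),U(k))$ converges to some $\varpi_w\in\mathcal P$, and*

$$\Bigl\|\varpi^\theta-\sum_{w\in\mathcal W}\frac{b^N_\theta(w)}{b^N_\theta(\mathcal W)}\,\varpi_w\Bigr\|\le\varepsilon,\qquad\theta\in\Theta .$$

*In particular, the convex hull of $\{\varpi_w:w\in\mathcal W\}$ is a convex actor of accuracy $\varepsilon$.*

A linear cost is minimized at a vertex. So for every model satisfying (AP) and every cost with $\|c\|_\infty\le1$, this one list contains a policy whose average cost exceeds the actor's global minimum by at most $\varepsilon$.

### 2.3 A matching lower bound

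**Theorem 2.3.** *For each $(d,\tau,\varepsilon)$, there are a model satisfying (AP) and policies satisfying (Aφ) for which*

$$D(\varepsilon)\ge(C_-S)^{d/2}.$$

*The same bound holds for the dimension of any linear subspace that contains a point within $\varepsilon$ of each $\varpi^\theta$.*

The last sentence shows that relaxing positivity or invariance, as in [1, 2], does not evade the bound.

The most obvious construction is the convex hull of some of the actor's own pmfs. Its dependence on accuracy is exponentially worse. For $d=1$, Thm. 2.2 uses $O(\sqrt\tau\log(1/\varepsilon))$ policies, which should be compared with the following.

**Proposition 2.4.** *For $d=1$ and each $\tau\ge64$, there is an example satisfying (AP) and (Aφ) with this property: if the convex hull of $\varpi^{\theta^1},\dots,\varpi^{\theta^K}$ has accuracy $\varepsilon$, then $K\ge\sqrt{\tau/\varepsilon}\,/\,C_+$.*

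### 2.4 Consequences for convex Q-learning

Consider a stationary training sequence with non-negative, integrable eligibility vectors $\zeta_k\in\mathbb R^{d_\zeta}$. Assume that $\zeta_k$ does not depend on the cost, and is conditionally independent of $X(k+1)$ given $(X(k),U(k))$.

With tabular $h,Q$ and no penalty term, the average-cost analog of the relaxed program of [11] is

$$\begin{aligned}\eta_\zeta(c)=\sup_{\eta,h,Q}\ \ &\eta\\ \text{s.t.}\ \ &Q(x,u)\ge h(x)\quad\text{for all }x,u,\\ &\mathsf E\bigl[\{-Q(X(k),U(k))-\eta+c(X(k),U(k))+h(X(k+1))\}\,\zeta_k\bigr]\ge0 .\end{aligned}$$

Say that $\zeta$ *competes with the actor* if $\eta^\star\le\eta_\zeta(c)\le\inf_\theta\langle\varpi^\theta,c\rangle+\varepsilon$ whenever $\|c\|_\infty\le1$.

**Corollary 2.5.**

(i) *If $\zeta$ competes with the actor, then $d_\zeta\ge D(\varepsilon)$. In the example of Thm. 2.3, this gives $d_\zeta\ge(C_-S)^{d/2}$.*

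(ii) *Suppose that (AP) and (Aφ) hold, and that the training pmf $\varpi^{\rm tr}$ has full support. Then some $\zeta$ with $d_\zeta\le(C_+S)^{d/2}$ competes with the actor. It may depend on the model.*

*Proof.* Since $\zeta_k\ge0$, we may take $Q=h$. Define

$$\nu_i(x,u)=\mathsf E\bigl[\zeta_k(i)\,\mathbf 1\{X(k)=x,\,U(k)=u\}\bigr].$$

The constraints become $\langle\nu_i,\,c-\eta+Ph-h\rangle\ge0$, and they are feasible. By LP duality, $\eta_\zeta(c)$ is the minimum of $\langle\varpi,c\rangle$ over $\mathcal C=\mathcal P\cap\operatorname{cone}\{\nu_i\}$, and is infinite if $\mathcal C$ is empty.

By Lemma 2.1, $\zeta$ competes with the actor exactly when $\mathcal C$ has accuracy $\varepsilon$. This gives (i). For (ii), take $\zeta_k(w)=(\varpi_w/\varpi^{\rm tr})(X(k),U(k))$ for $w\in\mathcal W$, so that $\nu_w=\varpi_w$. ∎

## 3 Implementation and Extensions

### 3.1 Analytic policies

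The usual actor is a Gibbs policy, normalized here as

$$\phi^\vartheta(u\mid x)\propto\exp\bigl(\vartheta^\intercal\psi(x,u)\bigr),\qquad\vartheta\in[-1,1]^d,\quad\|\psi(x,u)\|\le1. \tag{2}$$

**Proposition 3.1.** *Let $0<\rho\le1$, and consider policies indexed by $\vartheta\in[-1,1]^d$. Suppose that for each $\vartheta_0$ in this cube, each function $\vartheta\mapsto\phi^\vartheta(u\mid x)$ extends holomorphically to $\{z\in\mathbb C^d:\|z-\vartheta_0\|_\infty<\rho\}$, with modulus at most $2\phi^{\vartheta_0}(u\mid x)$.*

*Then the family is a union of $\lceil8e/\rho\rceil^d$ families, each satisfying (Aφ) after an affine change of parameter. The family (2) satisfies the hypothesis with $\rho=1/4$.*

Under (AP), pooling the urn policies of these subfamilies gives a convex actor with at most $(C_+S/\rho^2)^{d/2}$ vertices.

### 3.2 Gibbs policies and discounting

Call the model *discounted* if there is a pmf $\mu$ such that $P_u(x,x')\ge\mu(x')/\tau$ for all $x,u,x'$. Equivalently,

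$$P_u(x,x')=(1-\gamma)\mu(x')+\gamma P'_u(x,x'),\qquad\gamma=1-1/\tau, \tag{3}$$

for some transition law $P'$. Average cost for $P$ is then normalized discounted cost for $P'$. Assumption (AP) holds because $\gamma^\tau\le1/2$.

**Theorem 3.2.** *Consider Gibbs policies (2) in discounted models.*

(i) *If $d\le\tau L$, then $D(\varepsilon)\le(C_+S/d)^{d/2}$.*

(ii) *For each $(d,\tau,\varepsilon)$, there is an example with two actions in which $D(\varepsilon)\ge(C_-S/d)^{d/2}$.*

(iii) *For every $d$, $D(\varepsilon)\le(d+1)^{C_+\tau L}$.*

The upper bounds come from stopping the likelihood ratio when the accumulated score becomes large, and then replacing it with a Taylor polynomial in the parameter. Truncation preserves the martingale identity, and stopping preserves positivity. Together these give exact invariance.

### 3.3 A few words on learning

Optimizing over the urn policies is a bandit problem. Let $T=O(\tau L)$ be as in Appendix B. By (7), running a freshly drawn urn for $T$ steps from any state gives a sample of $\langle\varpi_w,c\rangle$ with bias at most $\varepsilon/2$, provided $\|c\|_\infty\le1$. No model or critic is needed.

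## 4 Example

The lower bounds use a machine that counts its inputs. Its state is $(t,w)$, consisting of a clock $t$ and $d$ counters. At each step it resets to $(0,0)$ with probability $1/\tau$, and otherwise moves deterministically. The model is therefore discounted. There are two versions, each depending on an integer $n\ge1$.

**Parallel counter.** Here $\mathsf U=\{0,1\}^d$. If $t<n$, the next state is $(t+1,w+u)$. If $t=n$, the state is held. The policy $\phi^\theta$ outputs a $\theta$-coin, so (Aφ) holds.

**Serial counter.** Here $\mathsf U=\{0,1\}$. If $t<nd$, the clock advances and $u$ is added to counter $i=1+(t\bmod d)$. If $t=nd$, the state is held. Take $\psi(x,u)=(2u-1)e^i$ in (2), with $e^i$ the $i$th basis vector. Then $u=1$ has probability $\theta_i=1/(1+e^{-2\vartheta_i})$, and these values cover $[1/4,3/4]$.

Put $\tau'=\tau$ for the parallel counter and $\tau'=\tau/d$ for the serial counter. In steady state, the time since the last reset is geometric. Hence

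$$\pi^\theta\{\text{clock stopped, counters equal to }w\}=p_n\,b^n_\theta(w),\qquad p_n=\gamma^{n\tau/\tau'}\ge e^{-2n/\tau'}. \tag{4}$$

This explains the form of $S$. Runs of length proportional to $\tau L$ remain visible at accuracy $\varepsilon$. After $n$ inputs, each counter contributes about $\sqrt{n(1+L/d)}$ robustly independent pmfs, and these numbers multiply across counters.

## 5 Conclusions

Under (AP) and (Aφ), the convex family sought in [11] exists and can be generated without a model. High accuracy is inexpensive. The real price is a factor of about $\sqrt\tau$ for each parameter, and in the worst case no choice of basis or eligibility vectors avoids it.

Two questions remain. The upper bounds require mixing under all Markov policies, and we do not know if they hold when only the policies $\phi^\theta$ mix. Also, Thm. 3.2 does not determine the answer for $d>\tau L$. Applying part (ii) to a subset of the parameters gives a lower bound exponential in $\tau L$, while the exponent in part (iii) is of order $\tau L\log d$.

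# Appendices

## A Lower bounds

Call $\theta^1,\dots,\theta^M\in\Theta$ *$\kappa$-independent* if $\|\sum_jv_jb^n_{\theta^j}\|\ge\kappa\|v\|$ for all $v\in\mathbb R^M$.

**Lemma A.1.** *There is a $\frac12$-independent set with at least $(n/274)^{d/2}$ points.*

*Proof.* Let $r=\sqrt{d/n}$, and take a maximal subset of $\Theta$ with pairwise Euclidean distances greater than $2r$. The balls of radius $2r$ about its points cover $\Theta$, and each has volume at most $(8\pi e/n)^{d/2}$. So $M\ge(n/(32\pi e))^{d/2}$.

The sets $E_j=\{w:\|w/n-\theta^j\|_2\le r\}$ are disjoint, and Chebyshev's inequality gives $b^n_{\theta^j}(E_j)\ge3/4$. Summing over these sets,

$$\Bigl\|\sum_jv_jb^n_{\theta^j}\Bigr\|\ge\sum_j|v_j|\bigl(b^n_{\theta^j}(E_j)-b^n_{\theta^j}(E_j^c)\bigr)\ge\tfrac12\|v\|.\qquad∎$$

**Lemma A.2.** *For $0<\omega\le1$, there is an $e^{-dn\omega^2/4}$-independent set with at least $(n\omega/4\pi)^d$ points.*

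*Proof.* A lower $\ell_1$ bound for a matrix can be applied to each coordinate of a tensor product in turn. Products of one-dimensional sets therefore give the general case, and we may take $d=1$. Let $M=\lfloor n\omega/2\pi\rfloor$. If $M\le1$, a single point suffices, so assume $M\ge2$.

*Choice of points.* We have $\sum_wb^n_\theta(w)e^{\mathrm i\omega w}=z(\theta)^n$, where

$$z(\theta)=e^{\mathrm i\omega/2}\bigl[\cos(\omega/2)+\mathrm i(2\theta-1)\sin(\omega/2)\bigr].$$

Here $|z(\theta)|\ge\cos(\omega/2)\ge e^{-\omega^2/4}$. As $\theta$ crosses $[1/4,3/4]$, the argument of $z(\theta)$ increases continuously by $2\arctan(\frac12\tan(\omega/2))\ge\omega/2$. Hence there are $\theta^1<\dots<\theta^M$ at which $n\arg z$ equals consecutive multiples of $\pi$. The numbers

$$f_j=\sum_wb^n_{\theta^j}(w)\cos(\omega w)$$

alternate in sign and satisfy $|f_j|\ge e^{-n\omega^2/4}$.

*The worst coefficients alternate.* Write

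$$F_v(w)=\sum_jv_jb^n_{\theta^j}(w)=\binom nw\sum_jv_j(1-\theta^j)^ne^{t_jw},\qquad t_j=\log\frac{\theta^j}{1-\theta^j}.$$

Descartes' rule states that a nonzero exponential sum with increasing real exponents has no more real zeros than its coefficients have sign changes. Since $M\le n$, the map $v\mapsto F_v$ is injective, and the convex set $\{v:\|F_v\|\le1\}$ is compact. The norm $\|v\|$ attains its maximum there at an extreme point $v^*$, with $\|F_{v^*}\|=1$.

Suppose $F_{v^*}$ has fewer than $M-1$ zeros in $\{0,\dots,n\}$. The vectors $v$ for which $F_v$ vanishes at these zeros form a subspace of dimension at least two. On this subspace $\|F_v\|$ is linear near $v^*$, so it is constant on a segment with midpoint $v^*$. This contradicts extremality.

There are therefore at least $M-1$ zeros, and by Descartes' rule the entries of $v^*$ strictly alternate in sign. It follows that

$$1=\|F_{v^*}\|\ge\Bigl|\sum_wF_{v^*}(w)\cos(\omega w)\Bigr|=\sum_j|v_j^*||f_j|\ge e^{-n\omega^2/4}\|v^*\|.$$

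The claim follows from the maximality of $\|v^*\|$. ∎

**Proof of Thm. 2.3 and Thm. 3.2(ii).** Use the parallel and serial counters, respectively. In both cases the required bound is $(C_-\tau'L(1+L/d))^{d/2}$.

The case $\tau'L<4$ occurs only for the serial counter. Then $L/d<2$ and the bound is less than one. Otherwise take $n=\lfloor\tau'L/4\rfloor\ge\tau'L/8$, so that $p_n\ge e^{-L/2}$.

Let $\theta^1,\dots,\theta^M$ be $\kappa$-independent with $\kappa>e^{-L/2}$, and let $\hat\varpi^j$ be any vectors with $\|\hat\varpi^j-\varpi^{\theta^j}\|\le\varepsilon$. If $\sum_jv_j\hat\varpi^j=0$, then (4) gives

$$p_n\kappa\|v\|\le\Bigl\|\sum_jv_j\varpi^{\theta^j}\Bigr\|\le\varepsilon\|v\|.$$

Since $p_n\kappa>\varepsilon$, we have $v=0$. Any approximating subspace thus has dimension at least $M$.

Lemma A.1 applies because $\frac12>e^{-L/2}$. Lemma A.2 applies with

$$\omega^2=\frac{L}{4dn}\le\frac{2}{d\tau'}\le1,$$

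and gives $\kappa=e^{-L/16}$ and $M\ge(nL/(632d))^{d/2}$. The larger of the two counts is at least

$$\bigl(n(1+L/d)/1264\bigr)^{d/2}\ge\bigl(C_-\tau'L(1+L/d)\bigr)^{d/2}.\qquad∎$$

**Proof of Prop. 2.4.** Use the parallel counter with $n=\tau$, so that $p_n\ge1/4$. Fix $\theta\in\Theta$ and put $r=\min_j|\theta^j-\theta|$. By (4), there is a pmf $\lambda$ such that $R=\sum_j\lambda_jb^n_{\theta^j}/b^n_\theta$ satisfies

$$\sum_wb^n_\theta(w)\,|R(w)-1|\le4\varepsilon\le\tfrac12 .$$

The function $R$ is a non-negative combination of exponentials $e^{tw}$. Each $t$ is a difference of log-odds, so $|t|\ge4r$. With $s=\lfloor\sqrt n\rfloor$, this gives

$$R(w+s)+R(w-s)-2R(w)\ge16r^2s^2R(w).$$

The set $I=\{w:|w-n\theta|\le\sqrt n\}$ has mass at least $3/4$ under $b^n_\theta$. For $w\in I$ and $n\ge64$, the points $w\pm s$ lie in $[0,n]$. By the de Moivre–Laplace theorem, $b^n_\theta(w)\le Cb^n_\theta(w\pm s)$ for a universal constant $C$.

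Multiply the last display by $b^n_\theta(w)$ and sum over $I$. The result is $(2C+2)\,4\varepsilon\ge4r^2s^2$. So every $\theta\in[1/4,3/4]$ is within $O(\sqrt{\varepsilon/\tau})$ of some $\theta^j$. ∎

## B Approximation by urn policies

The key fact is that a suitable congruence condition on the sum of $2n$ coins is almost invisible in the first $n$.

**Lemma B.1.** *Let $\alpha=1+(L+2)/d$. For each $n\ge1$ there is a nonempty set $\mathcal W\subset\{0,\dots,2n\}^d$ with $|\mathcal W|\le2(840\,n\alpha)^{d/2}$ and the following property. Let $Y_1,\dots,Y_{2n}$ be independent $\theta$-coins with sum $W$, for any $\theta\in\Theta$. Then conditioning on $\{W\in\mathcal W\}$ changes the law of $(Y_1,\dots,Y_n)$ by at most $\varepsilon/8$.*

*Proof.* Put $A=(n/(4\pi e^2\alpha))^{d/2}$. Since $36\pi e^2<840$, it suffices to achieve $|\mathcal W|\le2(2n+1)^d/A$. If $A<2$, take the whole cube. Otherwise Bertrand's postulate provides a prime $p$ with $A/2<p\le A$.

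Write $|t|_\circ$ for the distance from $t$ to the nearest integer. For $a\in\{1,\dots,p-1\}^d$, define

$$\Delta_\beta(a)=\sum_{j=1}^{p-1}\exp\Bigl(-\beta\sum_i|ja_i/p|_\circ^2\Bigr).$$

If $a$ is uniformly distributed, then so is $ja \bmod p$ for each $j$. Also, $\sum_{t=1}^{p-1}e^{-\beta|t/p|_\circ^2}\le p\sqrt{\pi/\beta}$. The mean of $\Delta_\beta(a)$ is therefore at most $p(4\pi/\beta)^{d/2}$.

Taking $\beta=n/\alpha$, we obtain $a$ with $\Delta_{n/\alpha}(a)\le e^{-d}$. Since $\alpha\ge1$,

$$\Delta_n(a)\le\Delta_{n/\alpha}(a)^\alpha\le e^{-d-L-2}\le\varepsilon/20. \tag{5}$$

Let $\mathcal W=\{w:a^\intercal w\equiv a_0\bmod p\}$, with $a_0$ chosen so that $|\mathcal W|\le(2n+1)^d/p$.

For $q\in[1/4,3/4]$,

$$|1-q+qe^{2\pi\mathrm it}|^2=1-4q(1-q)\sin^2(\pi t)\le e^{-3|t|_\circ^2}.$$

Expand the indicator of $\mathcal W$ in the characters of $\mathbb Z_p$, and average over $Y_{n+1},\dots,Y_{2n}$. This gives

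$$\bigl|\,p\,\mathsf P\{W\in\mathcal W\mid Y_1,\dots,Y_n\}-1\bigr|\le\Delta_n(a). \tag{6}$$

In particular, $\mathcal W$ is nonempty. By (5), (6) and Bayes' rule, conditioning multiplies the probability of each value of $(Y_1,\dots,Y_n)$ by a factor within $2\Delta_n/(1-\Delta_n)\le\varepsilon/8$ of one. ∎

**Proof of Thm. 2.2.** Consider the controller of Section 2.2, driven by any stationary stream $(Y_j)$. The lengths $\ell_k$ are i.i.d. and independent of the stream, so the words $(\xi_k)$ form a stationary sequence. Given the words, the controller is a time-varying Markov policy.

Fix a state $x^\circ$ and a multiple $T$ of $\tau$. Let $\Gamma(\xi_0,\dots,\xi_T)$ be the conditional law of $(X(T),U(T))$ given the words, when $X(0)=x^\circ$. For any initial state and any $k\ge T$, (AP) shows that the conditional law of $(X(k),U(k))$ is within $2^{1-T/\tau}$ of $\Gamma(\xi_{k-T},\dots,\xi_k)$. By stationarity,

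$$\bigl\|\operatorname{law}(X(k),U(k))-\mathsf E\,\Gamma(\xi_0,\dots,\xi_T)\bigr\|\le2^{1-T/\tau},\qquad k\ge T. \tag{7}$$

Since $T$ is arbitrary, these laws converge. The limit satisfies the same bound. It lies in $\mathcal P$, because the law of $X(k+1)$ is obtained by applying $P$ to the law of $(X(k),U(k))$.

This applies to an i.i.d. stream of $\theta$-coins, for which the limit is $\varpi^\theta$ by (Aφ). It also applies to each urn stream, whose law is invariant under cyclic shifts. This defines $\varpi_w$.

Now take

$$T=\tau\lceil2\log(8/\varepsilon)\rceil,\qquad n=4T,\qquad N=2n,$$

and let $\mathcal W$ be given by Lemma B.1. Then $|\mathcal W|\le(C_+S)^{d/2}$ and $2^{1-T/\tau}\le\varepsilon/4$.

Given that their sum is $w$, independent $\theta$-coins are uniformly distributed over the sequences with that sum. Mixing the urns with weights $b^N_\theta(w)/b^N_\theta(\mathcal W)$ therefore produces $N$ independent coins conditioned on $\{W\in\mathcal W\}$. The law of the first $n$ terms is within $\varepsilon/8$ of the i.i.d. law.

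The words $\xi_0,\dots,\xi_T$ use more than $n$ terms with probability

$$\mathsf P\{\mathrm{Bin}(4T,\tfrac12)\le T\}\le e^{-T/2}\le\varepsilon/8,$$

by Hoeffding's inequality. This event is independent of the stream. So the values of $\mathsf E\,\Gamma$ under the mixture and under the i.i.d. stream differ by at most $\varepsilon/8+2\varepsilon/8$. Two applications of (7) add $\varepsilon/2$, and the total is less than $\varepsilon$. ∎

**Proof of Prop. 3.1.** Divide $[-1,1]^d$ into $\lceil8e/\rho\rceil^d$ equal cubes, of side $r\le\rho/(4e)$. On the cube with center $\vartheta_0$, write $\vartheta=\vartheta_0+r(2\theta-\mathbf 1)$ with $\theta\in\Theta$. The vectors $V_j=r(2Y_j-\mathbf 1)$ have mean $\vartheta-\vartheta_0$, and $\|V_j\|_\infty=r$.

Let $H_\ell$ be the $\ell$th derivative of $\phi^\vartheta(u\mid x)$ at $\vartheta_0$, divided by $\ell!$ and regarded as an $\ell$-linear form. Apply Cauchy's estimate to $\phi^{\vartheta_0+\sum_jt_jV_j}(u\mid x)$ on the polydisc $|t_j|<\rho/(\ell r)$. It gives

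$$|H_\ell(V_1,\dots,V_\ell)|\le2\phi^{\vartheta_0}(u\mid x)\,\frac{(\ell r/\rho)^\ell}{\ell!}\le2\cdot4^{-\ell}\,\phi^{\vartheta_0}(u\mid x).$$

Thus $g_\ell=\phi^{\vartheta_0}+2^\ell H_\ell(V_1,\dots,V_\ell)$ is non-negative. It sums to one over $u$, because $\sum_u\phi^\vartheta(u\mid x)\equiv1$. By independence of the $V_j$, the sum $\sum_\ell2^{-\ell}\mathsf Eg_\ell$ is the Taylor series of $\phi^\vartheta$. This is (Aφ).

For the family (2),

$$\frac{\phi^{\vartheta_0+z}(u\mid x)}{\phi^{\vartheta_0}(u\mid x)}=\frac{e^{z^\intercal\psi(x,u)}}{\sum_{u'}\phi^{\vartheta_0}(u'\mid x)\,e^{z^\intercal\psi(x,u')}}. \tag{8}$$

When $\|z\|_\infty<1/4$, the modulus of this ratio is at most $e^{1/4}/(2-e^{1/4})<2$. ∎

## C Approximation of Gibbs policies

**Proof of Thm. 3.2(i) and (iii).** Work in the model $P'$ of (3), with $X(0)\sim\mu$. For any history-dependent randomized policy, the pmf

$$\varpi=(1-\gamma)\sum_{k\ge0}\gamma^k\operatorname{law}(X(k),U(k)) \tag{9}$$

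belongs to $\mathcal P$, by (3). For the policy $\phi^\vartheta$ it equals $\varpi^\vartheta$. Let $T=\lceil\tau\log(8/\varepsilon)\rceil$, so that $\gamma^T\le\varepsilon/8$.

*A polynomial family of policies.* Fix $\vartheta_0$ and a stopping time $\sigma\le T$, where $\{\sigma\le t\}$ is determined by the first $t$ state-action pairs. Define

$$R_t(z)=\prod_{k<t\wedge\sigma}\frac{\phi^{\vartheta_0+z}(U(k)\mid X(k))}{\phi^{\vartheta_0}(U(k)\mid X(k))}.$$

Let $\hat R_t(z)$ be its Taylor polynomial of total degree $m$ at $z=0$. Averaging $R_{t+1}(z)$ over $U(t)\sim\phi^{\vartheta_0}(\cdot\mid X(t))$ gives $R_t(z)$. This identity is linear, so it holds for $\hat R$ as well, and $\hat R_0=1$.

Suppose that a real vector $z$ satisfies

$$\Bigl|\frac{\hat R_t(z)}{R_t(z)}-1\Bigr|\le\frac\varepsilon4\ \text{ for all }t\text{ and all histories},\qquad\mathsf P^{\vartheta_0+z}\{\sigma<T\}\le\frac\varepsilon8. \tag{10}$$

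Then $\hat R_t(z)>0$, and $\phi^{\vartheta_0}(U(t)\mid X(t))\,\hat R_{t+1}(z)/\hat R_t(z)$ defines a policy. Under this policy, the first $t$ pairs have density $\hat R_t(z)$ with respect to their law under $\phi^{\vartheta_0}$. Its pmf (9) is thus a polynomial in $z$ of degree at most $m$, and lies in a fixed subspace of dimension at most $\binom{m+d}{d}$.

This pmf is within $3\varepsilon/4$ of $\varpi^{\vartheta_0+z}$. Replacing $R$ with $\hat R$ costs at most $\varepsilon/4$, stopping before time $T$ costs at most $2\mathsf P^{\vartheta_0+z}\{\sigma<T\}$, and the times $k\ge T$ contribute at most $2\gamma^T$.

It remains to verify (10) on cubes that cover $[-1,1]^d$. The convex actor is then the intersection of $\mathcal P$ with the sum of the corresponding subspaces.

*Part (iii).* Take $\vartheta_0=0$ and $\sigma=T$. For complex $z$ with $\|z\|_\infty\le3/2$, the denominator in (8) has real part at least $e^{-3/2}\cos(3/2)$. The ratio then has modulus at most $e^6$. For real $z\in[-1,1]^d$, it is at least $e^{-2}$.

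Cauchy's estimate for $s\mapsto R_t(sz)$ on $|s|\le3/2$ bounds the relative error by $2e^{8T}(2/3)^m$. This is at most $\varepsilon/4$ for $m=23T$. Finally, $\binom{m+d}{d}\le(d+1)^m$.

*Part (i).* Let $\Lambda=d+\log(8/\varepsilon)$. The assumption $d\le\tau L$ gives $\Lambda\le2T$, so that

$$\delta=\tfrac1{12}\sqrt{\Lambda/T}\le\tfrac18 .$$

Cover $[-1,1]^d$ by $\lceil1/\delta\rceil^d$ cubes of half-width $\delta$, and let $\vartheta_0$ be one of the centers. Define the score and its partial sums by

$$\tilde\psi(x,u)=\psi(x,u)-\sum_{u'}\phi^{\vartheta_0}(u'\mid x)\psi(x,u'),\qquad Z_t=\sum_{k<t}\tilde\psi(X(k),U(k)).$$

Let $\sigma$ be the minimum of $T$ and the first $t$ with $\|Z_t\|\ge2\sqrt{T\Lambda}$.

In (8) we may replace $\psi$ with $\tilde\psi$, which has mean zero and norm at most $2$. For complex $z$ with $\|z\|_\infty\le2\delta$, the new denominator differs from one by at most $e^{4\delta}-1-4\delta\le12\delta^2$. Its logarithm then has modulus at most $16\delta^2$. Hence

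$$|\log R_t(z)|\le2\delta\bigl(2\sqrt{T\Lambda}+2\bigr)+16T\delta^2\le\Lambda .$$

For real $z$ with $\|z\|_\infty\le\delta$, Cauchy's estimate on $|s|\le2$ bounds the relative error by $e^{2\Lambda}2^{-m}$. The first condition in (10) follows with $m=\lceil5\Lambda\rceil$.

For the second condition, consider the policy $\phi^{\vartheta_0+z}$ for such a $z$. Given the past and the current state, each increment of $Z_t$ has mean of norm at most $e^{2\delta}-1\le3\delta$. The total drift is at most $3T\delta=\frac14\sqrt{T\Lambda}$.

Let $M_t$ be the martingale obtained by subtracting this drift. If $\sigma<T$, then $y^\intercal M_t\ge\sqrt{2T\Lambda}$ for some $t\le T$ and some $y\in\{\pm1\}^d$. Conditionally, each increment of $y^\intercal M_t$ lies in an interval of length $2$. The maximal Azuma–Hoeffding inequality gives

$$\mathsf P\Bigl\{\max_{t\le T}y^\intercal M_t\ge a\Bigr\}\le e^{-a^2/(2T)},\qquad a>0 .$$

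A union bound yields $\mathsf P^{\vartheta_0+z}\{\sigma<T\}\le2^de^{-\Lambda}\le\varepsilon/8$, which completes (10).

Summing the dimensions over all cubes,

$$D(\varepsilon)\le\lceil1/\delta\rceil^d\binom{m+d}{d}\le\Bigl(24\sqrt{T/\Lambda}\cdot\frac{7e\Lambda}{d}\Bigr)^d\le(C_+S/d)^{d/2}.\qquad∎$$
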